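# What Goes Around Comes Around: How Much Does a Predefined Causal Order Cost a JEPA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-modulated JEPA (A-JEPA) predicts each representation coordinate from itself and the coordinates before it. This predefined order is harmless when the latent variables influence one another acyclically. We ask what it costs in a world with feedback, where the encoder may try to hide the loops by mixing or splitting variables. We study the likelihood-plus-entropy objective with a Gaussian predictor, under actions that continuously vary offsets and edge gains. We determine the optimal loss over all measurable encoders of any given width, up to an additive term bounded uniformly in the noise level $\sigma$ and the edge strengths. For fixed strengths, the order costs $\tau\log(1/\sigma)+O(1)$ nats, where $\tau$ is the feedback vertex number of the causal graph. No fixed number of spare coordinates lowers this rate. Loops that weaken with the noise can be absorbed, and the width required is exactly the length of a Gauss–Seidel recursion. If the gains take only finitely many generic values, the rate instead tends to zero as the width grows. Finally, the order can make every component-wise encoder suboptimal by an unbounded margin, even under sufficient action variability.

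## 1 Introduction

A joint-embedding predictive architecture (JEPA) learns an encoder together with a model of the encoded dynamics. Recent theory identifies the latent state up to an orthogonal or affine map (Klindt et al., 2026; Zhang et al., 2026; Mikulasch & Zenke, 2026). Liu, Huang and Shi (2026) identify the individual causal variables when actions vary the transition mechanisms sufficiently. Their model, A-JEPA, predicts coordinate $i$ from coordinates $1,\dots,i$ and the action.

They justify this order by relabeling: an acyclic graph can be sorted, and learned coordinates have no fixed names. The same architecture is then applied to visual control. Physical variables, however, often act on each other, as the two links of an arm do. Such a loop is compatible with causality because each effect takes one time step, but no relabeling sorts it.

An encoder can do far more than relabel. A change of basis triangularizes any linear system with real spectrum, even if its graph is complete. A nonlinear encoder can store one variable in the low-order digits of another, or spread a variable over many coordinates. It is therefore unclear whether loops cost anything.

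> **How much does a predefined causal order cost in a world with feedback, and when can a wider representation remove that cost?**

Our contributions are as follows.

- In Sec. 2 we define the price of the order as the excess optimal loss over an unordered predictor.
- In Sec. 3 we compute it for every graph and all edge strengths. The lower bound requires neither smoothness nor invertibility of the encoder. *To our knowledge, this is the first sharp bound on the cost of an acyclic predictor over arbitrary learned representations.*
- In Sec. 4 we show how spare width helps when loops are weak or the gains take finitely many values.
- In Sec. 5 we work out examples, including one in which the order rules out component-wise recovery.

These results concern the information-theoretic objective of Liu et al. (2026). Its contrastive surrogate behaves differently (Appendix I).

## 2 A Latent Variable Model with Feedback and an Ordered JEPA

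### 2.1 Setup: A Latent Causal Model with Loops

Write $s,s'\in\mathbb R^d$ for consecutive states and $a$ for the action. We use the action-modulated Gaussian additive-noise model, without acyclicity:

$$
s'=f(s,a)+\sigma D(a)\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d).\tag{1}
$$

Here $0<\sigma\le 1/2$, and $D(a)$ is diagonal with entries in $[1/K,1]$ for a constant $K\ge1$. The variables $s,a,\epsilon$ are independent, and $s'$ has the same law as $s$. Observations are an injective Borel function of the state, so we treat encoders as functions of $s$.

The influence of $s_k$ on $s'_j$ has a *strength* $w_{jk}\in[0,1]$, with $w_{jj}=1$. Put

$$
L=\log(1/\sigma),\qquad \gamma_{jk}=\log(1/w_{jk})\in[0,\infty].
$$

The graph $G$ has an edge $k\to j$ when $k\ne j$ and $w_{jk}>0$. Its *feedback vertex number* $\tau(G)$ is the least number of vertices whose removal leaves no directed cycle.

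**Assumption 2.1.** The state has a density $p(s)\le Ke^{-|s|^2/K}$, and for all $j,s,\tilde s,a$,

$$
|f_j(s,a)-f_j(\tilde s,a)|\le K\max_k w_{jk}|s_k-\tilde s_k|.
$$

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and $K$ and may change between lines.

### 2.2 An Ordered Information-Theoretic Objective

An *encoder of width $m$* is any Borel map $z=h(s,\xi)\in(0,1)^m$. The optional randomness $\xi$ is drawn independently for each frame, and $z'=h(s',\xi')$. An *ordered predictor* has the form

$$
p_\phi(z'\mid z,a)=\prod_{i=1}^m\mathcal N\big(z'_i;\ \mu_i(z_{\le i},a),\ \eta_i^2\beta_i(a)^2\big).\tag{2}
$$

The means are arbitrary Borel functions, the scales $\eta_i>0$ are free, and $\beta_i(a)\in[1/K,1]$. The bounded range of $\beta_i$ mirrors the log-variance clamp of A-JEPA. The objective is

$$
\mathcal L_\lambda=-\mathbb E\log p_\phi(z'\mid z,a)-\lambda H(z'),\qquad\lambda\ge1,\tag{3}
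$$

where $H$ is differential entropy. The loss is $+\infty$ if $H(z')=-\infty$.

Let $\mathcal L^{\rm ord}_m$ be the infimum of (3) over encoders and ordered predictors. Let $\mathcal L^{\rm free}_m$ be the infimum when each mean may read all of $z$. For $m\ge d$, the *price of the order* is

$$
P_m=\mathcal L^{\rm ord}_m-\mathcal L^{\rm free}_m.
$$

**Proposition 2.2.** Under Assumption 2.1, $|\mathcal L_m^{\rm free}+dL|\le C(m+\lambda)$ for $m\ge d$.

*Proof.* See Appendix C.

An unordered JEPA thus earns $L$ nats per causal variable.

## 3 The Price of the Order: Answering How Much

Assumption 2.1 bounds each influence from above. A lower bound on the loss also requires the actions to exercise each edge. Given two states, put

$$
\Delta_j(s,\tilde s)=\max\Big\{\sigma,\ \max_k w_{jk}|s_k-\tilde s_k|\Big\}.
$$

Let $s',\tilde s'$ be their successors under the same random action and independent noises.

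**Assumption 3.1.** For all $s,\tilde s$ there is a box $B=c+\prod_j[-\Delta_j/K,\Delta_j/K]$, with $|c|\le K(1+|s|+|\tilde s|)$, such that the law of $(s',\tilde s'-s')$ is at least the measure

$$
e^{-K(1+|s|^2+|\tilde s|^2)}\;e^{-K|y|^2}dy\otimes{\rm Unif}(B).
$$

Informally, actions can move a successor anywhere, and can separately vary the difference between two successors. Random offsets and random edge gains achieve this (Proposition 5.1).

**Definition 3.2.** A *schedule* is a sequence of triples $(j_i,u_i,v_i)$, with $j_i\in\{1,\dots,d\}$ and $0\le u_i\le v_i\le L$, such that

$$
v_i\le u_{i'}+\gamma_{j_ij_{i'}}\qquad\text{whenever } i<i'.\tag{4}
$$

Its value is $\sum_i(v_i-u_i)$. Let $V_m$ be the largest value of a schedule with at most $m$ triples.

Triple $i$ assigns to coordinate $i$ the digits of $s_{j_i}$ between the scales $e^{-u_i}$ and $e^{-v_i}$. Predicting these digits requires each parent $k$ to precision $e^{-v_i}/w_{j_ik}$. That much of the parent must already be stored in $z_{\le i}$, and the entropy term charges for storing it again. Later coordinates can therefore profit only from finer digits, which is what (4) says. Our main result is that no encoder does better.

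**Theorem 3.3.** Under Assumptions 2.1 and 3.1, for every $m\ge1$,

$$
\big|\mathcal L^{\rm ord}_m+V_m\big|\le C(m+\lambda).\tag{5}
$$

A deterministic encoder achieves the upper bound. Moreover, for every encoder, all ordered means, and all positive numbers $R_i\ge\mathbb E|z'_i-\mu_i(z_{\le i},a)|$,

$$
H(z)-\sum_{i=1}^m\log R_i\le V_m+Cm.\tag{6}
$$

**Corollary 3.4.** If, in addition, every edge has strength at least $w>0$ and $m\ge d$, then

$$
\tau(G)L-m\log(1/w)-C(m+\lambda)\ \le\ P_m\ \le\ \tau(G)L+C(m+\lambda).
$$

In particular, for fixed $K,w,m,\lambda$,

$$
P_m=\tau(G)\log(1/\sigma)+O(1)\qquad(\sigma\to0).
$$

*Proof.* See Appendix D for both statements.

**Implication: Answering How Much.** The obvious strategy lists a minimum feedback vertex set first and gives up on predicting it. At fixed strengths and width, every other encoder improves on this by at most a constant. The feedback vertex number can thus be read from the optimal loss, which does not depend on how the state is parameterized.

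Inequality (6) also covers models constrained to $z\sim\mathcal N(0,I_m)$. Applying the normal distribution function to each coordinate gives $\prod_iR_i\ge e^{-V_m-Cm}$.

## 4 From Price to Remedy: Answering When

**Weak Loops.** Start from $r=0\in\mathbb R^d$. An *update* chooses one index $j$ and replaces $r_j$ by

$$
\Gamma_j(r)=\min\Big\{L,\ \min_{k\ne j}(r_k+\gamma_{jk})\Big\}.
$$

This is the recursion for the error exponents in a Gauss–Seidel iteration with couplings $w_{jk}$. Let $m^\star$ be the least number of updates that reaches $(L,\dots,L)$.

**Theorem 4.1.** We have $V_m=dL$ if and only if $m\ge m^\star$. The number $m^\star$ is finite exactly when no cycle consists entirely of edges of strength one.

Suppose that $w_{jk}=\sigma^{c_{jk}}$ with fixed exponents, and that Assumptions 2.1 and 3.1 hold with fixed $K$. Then for fixed $\lambda$ and $m\ge d$, as $\sigma\to0$, the price is $O(1)$ if $m\ge m^\star$ and $\Theta(L)$ otherwise.

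*Proof.* See Appendix E.

**Finitely Many Gains.** Now let $f(s,a)=A_\nu s+b$, where the action supplies an offset $b$ and an index $\nu$ from a finite set. Suppose $N\ge2$ entries of these matrices are free parameters, collected in $\theta\in\mathbb R^N$, and the other entries are zero. The graph may be complete.

**Theorem 4.2.** For almost every $\theta$, if Assumption 2.1 holds with $K$ independent of $\sigma$, then for every $m\ge d$,

$$
\limsup_{\sigma\to0}\frac{P_m}{L}\le dN\,(d/m)^{1/N}.
$$

*Proof.* See Appendix F.

**Implication: Answering When.** With fixed strengths and gains that vary as in Assumption 3.1, halving the price $\tau L$ requires width at least proportional to $L$. With finitely many generic gains, a width independent of $\sigma$ removes any desired fraction below one. Finite gain variation therefore cannot replace Assumption 3.1. By comparison, $2d+1$ actions suffice for the identifiability theorem of Liu et al. (2026).

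## 5 Worked Examples

**An Action-Modulated Gaussian Model.** Let the action be $(A,b,D)$, with all entries independent: $A_{jk}$ uniform on $[-\frac1{4d},\frac1{4d}]$, $b_j$ standard normal, and $D_{jj}$ uniform on $[\frac12,1]$. Set

$$
f_j(s,a)=\bar f_j(s)+\sum_kw_{jk}A_{jk}s_k+b_j.\tag{7}
$$

Here $\bar f$ is any $\frac12$-Lipschitz map with $\bar f(0)=0$ and $|\bar f_j(s)-\bar f_j(\tilde s)|\le\sum_kw_{jk}|s_k-\tilde s_k|$.

**Proposition 5.1.** Model (7) has a stationary law and satisfies Assumptions 2.1 and 3.1, with $K$ depending only on $d$. It also satisfies the action-variability condition of Liu et al. (2026, Assumption 3.2).

**A Single Loop.** On a cycle, each spare coordinate recovers one factor of the edge strength.

**Proposition 5.2.** For a directed cycle on $d\ge2$ variables with common strength $w$, and $m\ge d$,

$$
dL-V_m=\max\{0,\ L-(m-d+1)\log(1/w)\}.
$$

**Loss of Component-Wise Recovery.** Call an encoder *component-wise* if $z_i=r_i(s_{\pi(i)})$ for a permutation $\pi$ and injective Borel maps $r_i$.

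**Proposition 5.3.** In model (7) with $d=m=4$, let $G$ consist of a loop $1\leftrightarrow2$ of strength one and a loop $3\leftrightarrow4$ of strength $w\ge\sqrt\sigma$. Every component-wise encoder with an ordered predictor has

$$
\mathcal L_\lambda\ge\mathcal L_4^{\rm ord}+\log(1/w)-C\lambda.
$$

*Proof.* See Appendix G for all three propositions.

The better encoder spends one coordinate on the strong loop and three on the weak one. Even at the true dimension, the order rewards merging some causal variables and splitting others.

## 6 Conclusion

Under continuously varying offsets and gains, the optimal loss of an ordered Gaussian JEPA is governed by a finite scheduling problem. For fixed strengths and width, the order forfeits the predictive information of $\tau(G)$ variables. Spare coordinates recover this information when loops are weak, and recover almost all of it when the gains take finitely many generic values.

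# Appendix

## A Related Work

**JEPA Theory.** The model, objective and ordered predictor come from Liu et al. (2026). Predefined orders and varying edge weights appear earlier in Liu et al. (2022). The identifiability results cited in Sec. 1 do not quantify the cost of an order. The closest result on restricted predictors is that of Wang and Gao (2026). For reversible Gaussian dynamics, they show that a diagonal linear predictor attains the risk of a dense linear one, because the encoder can rotate. Theorem 3.3 treats nonlinear controlled dynamics, where it identifies the cost that no encoder removes.

**Feedback and Cascades.** Simulating a machine by a cascade is the subject of Krohn and Rhodes (1965). Feedback vertex sets determine the long-run behavior of regulatory networks (Fiedler et al., 2013). They also bound guessing numbers and index codes (Riis, 2007; Bar-Yossef et al., 2011), and our counting in Corollary 3.4 is of that kind. Those graph bounds take the variables as given. Our main task is to extract a schedule from an encoder that need not respect them.

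**Degrees of Freedom in Communication.** Treating gains as shifts of binary digits follows Avestimehr et al. (2011). Theorem 4.2 adapts the monomial construction of interference alignment (Cadambe & Jafar, 2008; Motahari et al., 2014). An analogous contrast between finite and continuous channel uncertainty is known for broadcast channels (Gou et al., 2011; Davoodi & Jafar, 2016).

## B Limitations

The bounds concern population optima, and their constants are not optimized, so they are informative at small noise. We report no experiments. We assume stationarity, actions independent of the state, and a bounded range of variance modulation.

The encoders that beat the causal states are discontinuous, and we do not show that training finds them. Theorem 4.2 gives only an upper bound. Appendices H and I show that Theorem 3.3 fails for heavy-tailed predictors and for the contrastive surrogate.

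## C Proof of Proposition 2.2

The lower bound follows Liu et al. (2026, Theorem 2.1). Since $H(z')\le0$, Gibbs' inequality and data processing give

$$
\mathcal L_\lambda\ge\mathcal L_1\ge-I(z';z,a)\ge-I(s';s,a)\ge-dL-C.
$$

For the upper bound, let $\Psi$ be the logistic function and put $z_j=\Psi(s_j)$ for $j\le d$. Fill the other coordinates with independent uniforms. Then $H(z)=H(s)+\sum_j\mathbb E\log\Psi'(s_j)\ge-C$.

Predict $z_j'$ by $\Psi(f_j(s,a))$ with standard deviation $\sigma$, at cost at most $-L+C$. Predict each remaining coordinate by a standard normal, at cost at most $C$. ∎

## D Proof of Theorem 3.3 and Corollary 3.4

**Proof sketch.** Step I measures how precisely each prefix of $z$ locates each variable, and turns these precisions into schedules. Step II shows that a well-predicted coordinate varies little at the scales its prefix cannot predict. Step III converts this into an entropy bound. Step IV builds a matching encoder.

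In Steps I–III we may assume that $H(z)$ and all $R_i$ are finite.

**Step I: Resolutions form a schedule.** Let $\mathcal D=\{2^n\sigma:n\ge0\}\cap(0,1)$. For each integer *level* $\ell\ge1$, put $q_\ell=2^{-\ell}/d$. For $0\le i\le m$, let $\rho^\ell_{ik}$ be the least $\delta\in\mathcal D$ for which some Borel estimator satisfies

$$
\Pr\big(|\hat s_k(z_{\le i})-s_k|>\delta\big)\le q_\ell.
$$

Set $\rho^\ell_{ik}=1$ if there is no such $\delta$. These numbers are nonincreasing in $i$ and nondecreasing in $\ell$. Define

$$
\kappa^\ell_{ij}=\max_kw_{jk}\rho^\ell_{ik}\in[\sigma,1],\qquad
N_i^\ell=\max\Big\{1,\ \max_j\rho^\ell_{i-1,j}/\kappa^\ell_{ij}\Big\}.
$$

Fix $\ell$. For each $i$ with $N_i^\ell>1$, choose a maximizing index $j_i$, and put $u_i=-\log\rho^\ell_{i-1,j_i}$ and $v_i=-\log\kappa^\ell_{ij_i}$. For two such indices $i<i'$,

$$
\kappa^\ell_{ij_i}\ge w_{j_ij_{i'}}\rho^\ell_{ij_{i'}}\ge w_{j_ij_{i'}}\rho^\ell_{i'-1,j_{i'}}.
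$$

This is (4). Hence

$$
\sum_i\log N_i^\ell\le V_m\qquad\text{for every }\ell.\tag{8}
$$

**Step II: Predictability forces smoothness.** Fix $i$ and put $F(y)=\mathbb E_\xi h_i(y,\xi)$. Jensen's inequality gives $\mathbb E|F(s')-\mu_i|\le R_i$. By stationarity and the triangle inequality,

$$
\mathbb E|z_i-F(s)|\le2R_i.\tag{9}
$$

Let $\tilde s$ be a conditionally independent copy of $s$ given $z_{\le i}$. Advance both states with the same action and independent noises. The single prediction $\mu_i(z_{\le i},a)$ is within $R_i$ in mean of both $F(s')$ and $F(\tilde s')$. Therefore

$$
\mathbb E\,\Phi(s,\tilde s)\le2R_i,\qquad
\Phi(s,\tilde s):=\mathbb E_{a,\epsilon,\tilde\epsilon}|F(s')-F(\tilde s')|.
$$

Fix $j$ and $\ell$, and write $\kappa=\kappa^\ell_{ij}$. We claim that

$$
\Pr\big(\Delta_j(s,\tilde s)\ge\kappa/2\big)\ge q_\ell.
$$

This is clear if $\kappa=\sigma$. Otherwise $\kappa=w_{jk}\rho^\ell_{ik}$ for some $k$ with $\rho^\ell_{ik}>\sigma$. Some element of $\mathcal D$ lies in $[\rho^\ell_{ik}/2,\rho^\ell_{ik})$. By minimality, every estimator misses $s_k$ by more than $\rho^\ell_{ik}/2$ with probability at least $q_\ell$. The copy $\tilde s_k$ is a function of $z_{\le i}$ and an independent seed, so averaging over the seed proves the claim.

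By Assumption 2.1, $\Pr(|s|^2+|\tilde s|^2>C\ell)\le q_\ell/2$. There is thus a single pair of states with

$$
\Delta_j\ge\kappa/2,\qquad |s|^2+|\tilde s|^2\le C\ell,\qquad\Phi(s,\tilde s)\le4R_i/q_\ell.
$$

Assumption 3.1 for this pair gives

$$
\frac1{|B|}\int_B\int e^{-K|y|^2}|F(y+x)-F(y)|\,dy\,dx\le e^{C\ell}R_i.
$$

Let $|t|\le\kappa/(2K)$. The set $B\cap(B-t\mathbf e_j)$ has at least half the volume of $B$. Compare both $F(y+x)$ and $F(y+x+t\mathbf e_j)$ with $F(y)$, and average over this set. We obtain an $x\in B$ with

$$
\int e^{-K|y|^2}|F(y+x+t\mathbf e_j)-F(y+x)|\,dy\le4e^{C\ell}R_i.
$$

Shift the variable by $x$, and use $|x|^2\le C\ell$ and $|y-x|^2\le2|y|^2+2|x|^2$. This gives

$$
\int e^{-2K|y|^2}|F(y+t\mathbf e_j)-F(y)|\,dy\le e^{C\ell}R_i
\qquad\big(|t|\le\kappa^\ell_{ij}/(2K)\big).\tag{10}
$$

Now take any $x$ with $|x_j|\le\rho^\ell_{i-1,j}$ for all $j$. We can walk from $0$ to $x$ inside $[-1,1]^d$ in at most $d\lceil2KN_i^\ell\rceil$ steps allowed by (10). At each point $x'$ of the walk, $e^{-4K|y|^2}\le e^{4Kd}e^{-2K|y+x'|^2}$. Summing over the steps yields

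$$
\int e^{-4K|y|^2}|F(y+x)-F(y)|\,dy\le e^{C\ell}N_i^\ell R_i.\tag{11}
$$

**Step III: Smoothness limits new entropy.** Keep $i$ fixed. For every $\ell,k$ with $\rho^\ell_{i-1,k}<1$, fix an estimator as in Step I. Say that level $\ell$ *succeeds* if all its estimators are within their tolerances. This fails with probability at most $2^{-\ell}$.

Let $\Lambda_0$ be the first successful level, so that $\Pr(\Lambda_0>\ell)\le2^{-\ell}$. By stochastic domination, an enlarged probability space carries a variable $\Lambda\ge\Lambda_0$ with $\Pr(\Lambda=\ell)=2^{-\ell}$.

Let $Q_\ell$ be the cell containing $s$ in the grid with side lengths $(\rho^\ell_{i-1,k})_k$, and put $Y=(\Lambda,Q_\Lambda)$. Given $z_{<i}$, $\Lambda_0$, $\Lambda$ and the integer parts $\lfloor s\rfloor$, each $s_k$ lies in a known interval of length at most $2\rho^{\Lambda_0}_{i-1,k}\le2\rho^\Lambda_{i-1,k}$. At most $3^d$ cells remain possible. In terms of discrete entropies,

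$$
H(Y\mid z_{<i})\le H(\Lambda_0)+H(\Lambda)+H(\lfloor s\rfloor)+d\log3\le C.
$$

It follows that

$$
H(z_i\mid z_{<i})=H(z_i\mid z_{<i},Y)+I(z_i;Y\mid z_{<i})\le H(z_i\mid Y)+C.
$$

For a cell $Q$, let $F_Q$ be the Lebesgue average of $F$ on $Q$, and put $\omega_Q=\sup_{y\in Q}e^{4K|y|^2}$. The differences of points of $Q$ form a box of volume $2^d|Q|$ on which (11) applies. Using also (9) and $p\le K$, we get, for each fixed $\ell$,

$$
\mathbb E\frac{|z_i-F_{Q_\ell}|}{\omega_{Q_\ell}}\le M_\ell:=e^{C\ell}N_i^\ell R_i.
$$

Bound $H(z_i\mid Y)$ by the cross-entropy against the Laplace density with center $F_{Q_\Lambda}$ and scale $2^\Lambda M_\Lambda\omega_{Q_\Lambda}$:

$$
H(z_i\mid Y)\le\mathbb E\log\big(2^{\Lambda+1}M_\Lambda\omega_{Q_\Lambda}\big)+\sum_{\ell\ge1}\mathbb E\frac{|z_i-F_{Q_\ell}|}{2^\ell M_\ell\,\omega_{Q_\ell}}.
$$

The sum is at most $1$. Also $\mathbb E\Lambda=2$ and $\log\omega_{Q_\Lambda}\le8K(|s|^2+d)$. Therefore

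$$
H(z_i\mid z_{<i})\le\log R_i+\sum_{\ell\ge1}2^{-\ell}\log N_i^\ell+C.\tag{12}
$$

Summing over $i$ and applying (8) proves (6).

For a predictor (2), take $R_i=\eta_i+\mathbb E|z_i'-\mu_i|$. Since $t^2/2+\frac12\log2\pi\ge t\ge\log(1+t)$ for $t\ge0$, the expected negative log-likelihood of coordinate $i$ is at least

$$
\log(\eta_i/K)+\mathbb E|z_i'-\mu_i|/\eta_i\ \ge\ \log(R_i/K).\tag{13}
$$

As $H(z')=H(z)\le0$, inequality (6) gives $\mathcal L_\lambda\ge-V_m-Cm$.

**Step IV: A matching encoder.** Take an optimal schedule and pad it to length $m$ by appending triples $(1,L,L)$. Define $r_{0k}=0$ and

$$
r_{ik}=\max\{r_{i-1,k},\ v_i-\gamma_{j_ik}\},\qquad n_{ik}=\lceil r_{ik}/\log2\rceil.
$$

Condition (4) gives $r_{i-1,j_i}\le u_i$. Hence

$$
2^{n_{i-1,j_i}}\le2e^{u_i},\qquad w_{j_ik}2^{-n_{ik}}\le e^{-v_i}\quad\text{for all }k.\tag{14}
$$

Let $\chi$ be the probability on $\mathbb Z^d$ with $\chi(y)\propto e^{-|y|^2/(2K)}$, so that $p(s)\le C\chi(\lfloor s\rfloor)$. Partition $(0,1)$ into intervals $I_y$ of length $\chi(y)$. By the digits of $s_k$ we mean the binary digits of its fractional part, and we ignore null sets.

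Write $j=j_i$ and $n=n_{i-1,j}$. The binary expansion of $z_i$ consists of three consecutive blocks:

1. Digits $n+1,\dots,n_{ij}$ of $s_j$, all complemented if $\lfloor2^ns_j\rfloor$ is odd, as in a reflected Gray code.
2. Digits $n_{i-1,k}+1,\dots,n_{ik}$ of $s_k$, for each $k\ne j$.
3. The expansion of an independent uniform $\xi_i$. For $i=1$, first map $\xi_1$ affinely onto $I_{\lfloor s\rfloor}$.

*Entropy.* Under the reference density $\chi(\lfloor s\rfloor)$, the digits are independent fair bits, independent of $\lfloor s\rfloor$. Each is used at most once. Each complementation depends only on an earlier digit or on $\lfloor s\rfloor$, so it preserves this law. The third block of $z_1$ is uniform. Thus $z$ is uniform on $(0,1)^m$ under the reference density. Under $p$ its density is at most $C$, so $H(z)\ge-C$.

*Prediction.* By induction, $z_{\le i}$ determines $\lfloor s\rfloor$ and the first $n_{ik}$ digits of every $s_k$. Call the resulting truncated state $\hat s$. Let $T(t)={\rm dist}(t,2\mathbb Z)$, which is $1$-Lipschitz. The first block gives $|z_i-T(2^ns_j)|\le2^{n-n_{ij}}$. With $\mu_i=T(2^nf_j(\hat s,a))$, Assumption 2.1 and (14) yield

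$$
|z_i'-\mu_i|\le2^n\Big(2^{-n_{ij}}+K\max_kw_{jk}2^{-n_{ik}}+\sigma|\epsilon_j|\Big)\le Ce^{u_i-v_i}(1+|\epsilon_j|).
$$

Choosing $\eta_i=e^{u_i-v_i}$ and $\beta_i=1$ gives $\mathcal L_\lambda\le-V_m+C(m+\lambda)$.

For a deterministic encoder, read the $\xi_i$ from disjoint infinite sets of digits of $s_1$ beyond position $n_{m1}$. Their joint law with the other blocks under the reference density is unchanged, so the same bounds hold. ∎

**Proof of Corollary 3.4.** List a largest acyclic vertex set in topological order, and give each vertex the interval $[0,L]$. This is a schedule, so $V_m\ge(d-\tau)L$.

Conversely, take any schedule and put $\gamma=\log(1/w)$. Suppose the shortened intervals $(u_i,v_i-\gamma)$ and $(u_{i'},v_{i'}-\gamma)$ share a point, with $i<i'$. Then $v_i>u_{i'}+\gamma$. By (4), the two variables are distinct and there is no edge $j_{i'}\to j_i$.

The shortened intervals through any point therefore belong to distinct vertices of an acyclic set, so there are at most $d-\tau$ of them. Integrating over $[0,L]$ gives $V_m\le(d-\tau)L+m\gamma$. Now apply (5) and Proposition 2.2. ∎

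## E Proof of Theorem 4.1

The map $\Gamma$ is monotone. The inequality $r\le\Gamma(r)$ holds at $0$ and is preserved by updates, so updates never decrease $r$. Record each update as the triple $(j,\text{old }r_j,\text{new }r_j)$. These triples satisfy (4), and their value is the final $\sum_jr_j$. Also $V_m\le dL$, because the intervals of one variable do not overlap. Hence $m\ge m^\star$ implies $V_m=dL$.

Conversely, take a schedule of value $dL$ and delete its intervals of length zero. The intervals of each variable then tile $[0,L]$ in increasing order. Let $r^i_k$ be the length covered for variable $k$ by the first $i$ triples.

For $k\ne j_i$, either $r^{i-1}_k=L$ or a later interval of $k$ starts at $r^{i-1}_k$. In both cases $v_i\le r_k^{i-1}+\gamma_{j_ik}$, so $v_i\le\Gamma_{j_i}(r^{i-1})$. By induction, the updates $j_1,\dots,j_i$ produce a vector that is at least $r^i$. Thus $m^\star\le m$.

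Variables on a cycle of unit-strength edges stay at $0$ forever. If there is no such cycle, sweep through the variables in a topological order of the unit-strength edges. Each sweep raises $\min_jr_j$ to $L$, or by at least the least positive $\gamma_{jk}$. So $m^\star$ is finite.

For fixed exponents, $V_m/L$ and $m^\star$ do not depend on $\sigma$. The last claim follows from (5) and Proposition 2.2. ∎

## F Proof of Theorem 4.2

We use the following consequence of Kleinbock and Margulis (1998, Theorem A).

> Let $1=g_1,g_2,\dots,g_M$ be linearly independent real analytic functions on $\mathbb R^N$. For almost every $\theta$ and every $\varepsilon>0$, there is $c>0$ such that $|\sum_i k_ig_i(\theta)|\ge c\|k\|_\infty^{-(M-1+\varepsilon)}$ for all nonzero $k\in\mathbb Z^M$.

Fix $n\ge1$ and apply this to the $M=\binom{n+N}{N}$ monomials $\theta^\alpha$ of degree $|\alpha|\le n$. In this section, constants may depend on everything except $\sigma$. Put

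$$
J=\lfloor\sigma^{-1/(M+\varepsilon)}\rfloor,\qquad\Omega=J^{M-1+\varepsilon},\qquad\text{so that }\Omega\sigma\le1/J.
$$

**Step I: The encoder.** For each $j$ and $\alpha$, take the phase $\varphi_{j\alpha}=\Omega\theta^\alpha s_j\bmod1$. Define a permutation of $\{0,\dots,2J-1\}$ by $\iota(t)=2t$ for $t<J$, and $\iota(t)=4J-1-2t$ otherwise. With independent uniforms $\xi_{j\alpha}$, set

$$
z_{j\alpha}=\frac{\iota(\lfloor2J\varphi_{j\alpha}\rfloor)+\xi_{j\alpha}}{2J}.
$$

This coordinate determines its phase to within $1/(2J)$. It also satisfies $|z_{j\alpha}-T(2\varphi_{j\alpha})|\le1/J$, with $T$ as in Appendix D. Order the $dM$ coordinates by decreasing degree, and fill any further coordinates with independent uniforms.

**Step II: Prediction.** Let $|\alpha|<n$. Modulo $1$,

$$
\varphi'_{j\alpha}=\sum_k\Omega\theta^\alpha(A_\nu)_{jk}s_k+\Omega\theta^\alpha b_j+\Omega\theta^\alpha\sigma D_{jj}\epsilon_j.
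$$

Each nonzero term of the sum is a phase of degree $|\alpha|+1$, so it is stored earlier in the order. The offset term is known from the action. Substitute the stored phases and apply the $1$-periodic map $t\mapsto T(2t)$. This predicts $z'_{j\alpha}$ to within $C(1+|\epsilon_j|)/J$.

With scale $1/J$, each of these $dMn/(n+N)$ coordinates costs at most $-\log J+C$. Every other coordinate costs at most $C$.

**Step III: Entropy.** The Fejér kernel $\mathcal F(t)=\sum_{|k|<J}(1-|k|/J)e^{2\pi\mathrm ikt}$ is nonnegative, and is at least $4J/\pi^2$ for $|t|\le1/(2J)$. The indicator of an arc of length $1/(2J)$ is therefore at most a translate of $\pi^2\mathcal F/(4J)$. For any such arcs $I_\alpha$, expanding the product gives

$$
\int e^{-t^2/K}\prod_\alpha\mathbf 1\{\Omega\theta^\alpha t\bmod 1\in I_\alpha\}\,dt
\le CJ^{-M}\sum_{\|k\|_\infty<J}\exp\Big(-\pi^2K\big(\Omega\textstyle\sum_\alpha k_\alpha\theta^\alpha\big)^2\Big).
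$$

The frequencies $\Omega\sum_\alpha k_\alpha\theta^\alpha$ are pairwise separated by at least $c\,2^{-(M-1+\varepsilon)}$. The last sum is therefore bounded.

Since $p(s)\le K\prod_je^{-s_j^2/K}$, each joint value of the quantized phases has probability at most $CJ^{-dM}$. Thus $z$ has bounded density, and $H(z)\ge-C$.

Combine Steps II and III with Proposition 2.2, and let $\varepsilon\to0$. This gives

$$
\limsup_{\sigma\to0}\frac{P_m}{L}\le\frac{dN}{n+N}\qquad\text{whenever }m\ge d\binom{n+N}N.
$$

For $n=0$ the same bound follows from a pure-noise encoder. Choose the largest admissible $n$. Then $m/d<\binom{n+1+N}{N}\le(n+2)^N\le(n+N)^N$, which proves the theorem. ∎

## G Proofs for Section 5

**Proof of Proposition 5.1.** For every action and noise value, the transition is a $\frac34$-contraction, and $|s'|\le\frac34|s|+|b|+|\epsilon|$. Backward iteration gives a stationary law with sub-Gaussian tails depending only on $d$. This law is the convolution of a sub-Gaussian law with that of $b$, which gives the density bound. The Lipschitz bound is immediate.

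For Assumption 3.1, fix $s,\tilde s$ and condition on $D$. The difference $\tilde s'-s'$ does not involve $b$. Given $(A,\epsilon,\tilde\epsilon)$, the density of $s'$ at $y$ is at least

$$
(2\pi)^{-d/2}e^{-|y|^2-2|s|^2-2|\epsilon|^2}.
$$

The factor $e^{-2|\epsilon|^2}$ changes the law of $\epsilon$ into $5^{-d/2}\mathcal N(0,I/5)$. It therefore suffices to bound the density of the difference from below when $\epsilon\sim\mathcal N(0,I/5)$. With $c=\bar f(\tilde s)-\bar f(s)$,

$$
(\tilde s'-s'-c)_j=\sum_kw_{jk}A_{jk}(\tilde s_k-s_k)+\sigma D_{jj}(\tilde\epsilon_j-\epsilon_j).
$$

These variables are independent, symmetric and log-concave. The $j$-th has variance at most $C\Delta_j^2$. Its density is at most $C/\Delta_j$, as its widest summand shows. So at least half its mass lies in $\{\Delta_j/C_1\le|t|\le C_1\Delta_j\}$ for a large $C_1=C_1(d)$. By unimodality, its density is at least $1/(4C_1\Delta_j)$ on $[-\Delta_j/C_1,\Delta_j/C_1]$. Assumption 3.1 follows for large $K$.

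The variability condition asks for $2d$ linearly independent action-induced changes in the first and second derivatives of the conditional log-densities. Changing $b_j$ changes only the $j$-th first derivative. Changing $D_{jj}$ changes the $j$-th second derivative and no other second derivative. The resulting matrix is block triangular and invertible. ∎

**Proof of Proposition 5.2.** Put $\gamma=\log(1/w)$ and $n=m-d+1$. Given a schedule, let $S$ be the set of points covered by open intervals of all $d$ variables. The value is at most $(d-1)L+|S|$.

For $t\in S$, the earliest of the $d$ covering triples has index $i\le n$. The triple of its parent comes later, so (4) gives $t\in(v_i-\gamma,v_i)$. Hence $|S|\le\min(L,n\gamma)$.

For equality, label the cycle $1\to\dots\to d\to1$ and let $j_i\equiv i\pmod d$. Set $v_i=0$ for $i\le0$, $v_i=\min(L,i\gamma)$ for $1\le i\le n$, and $v_i=L$ afterwards. Put $u_i=v_{i-d}$.

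A later triple of the same variable has $u_{i'}\ge v_i$. A later triple of the parent has $i'\ge i+d-1$, so $i\le n$ and $u_{i'}\ge v_{i-1}\ge v_i-\gamma$. Thus (4) holds, and the value telescopes to $(d-1)L+\min(L,n\gamma)$. ∎

**Proof of Proposition 5.3.** For a component-wise encoder, $\rho^\ell_{ik}=\sigma$ when $k\in\{\pi(1),\dots,\pi(i)\}$. For any other $k$, an estimator is a function of variables other than $s_k$. By Assumption 2.1 it lies within $\delta$ of $s_k$ with probability at most $C\delta$, so $\rho^\ell_{ik}\ge1/C$. Consequently,

$$
\log N_i^\ell\le\min\Big\{L,\ \min_{i'>i}\gamma_{\pi(i)\pi(i')}\Big\}+C.
$$

Put $\gamma=\log(1/w)\le L/2$. In any order, the strong loop contributes $L$ to the sum of these minima, and the weak loop contributes $L+\gamma$. By (12) and (13), $\mathcal L_\lambda\ge-2L-\gamma-C$.

On the other hand,

$$
(1,0,L),\quad(3,0,\gamma),\quad(4,0,2\gamma),\quad(3,\gamma,L)
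$$

is a schedule of value $2L+2\gamma$. Apply (5). ∎

## H Discussion I: Why Light Tails Matter

A Gaussian predictor pays heavily for rare large errors. Without that penalty, one coordinate can carry the whole state, and the order becomes irrelevant.

**Proposition H.1.** Under Assumption 2.1, an encoder of width one with a Cauchy predictor attains $\mathcal L_\lambda\le-dL+C\lambda$.

*Proof.* Let $n=\lceil L/\log2\rceil$. Form $z$ by interleaving the first $n$ digits of the $d$ variables, and append the third block of $z_1$ from Appendix D, Step IV. As there, $H(z)\ge-C$, and $z$ determines a truncation $\hat s$ of $s$ to precision $\sigma$.

Let $\mu$ interleave the first $n$ digits of $y=f(\hat s,a)$. Let $X\in\{0,\dots,n\}$ be least such that $s'$ and $y$ share their first $n-X$ digits in every coordinate. Then $|z'-\mu|\le2^{-d(n-X)}$.

If $X>k$, then either $\|s'-y\|_\infty>2^{k/2-n}$, or $s'$ is within $2^{k/2-n}$ of a face of the dyadic grid of side $2^{k-n}$. Markov's inequality and the density bound give each event probability at most $C2^{-k/2}$. So $\mathbb EX\le C$.

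With Cauchy scale $2^{-dn}$, the prediction loss is at most $\log(\pi2^{-dn})+\mathbb E\log(1+4^{dX})\le-dL+C$. ∎

## I Discussion II: The Contrastive Surrogate Does Not Charge the Price

In practice, A-JEPA replaces the entropy term by a log-mean-exponential of tempered Gaussian log-likelihoods of negative samples. For bounded means and fixed scales, this loss is Lipschitz in the positive and negative targets.

**Proposition I.1.** Over Borel encoders and bounded means, the contrastive loss has the same infimum for ordered and unordered predictors.

*Proof.* Take an unordered model and a Borel injection $\psi:(0,1)^m\to(0,1)$. Replace $z_1$ by $(\lfloor nz_1\rfloor+\psi(z))/n$. The new first coordinate determines the old $z$, so an ordered predictor can reproduce every old mean. The targets move by at most $1/n$. Let $n\to\infty$. ∎

The surrogate overlooks a copy of the state stored below its resolution, whereas entropy charges for it. Inequality (6) shows that this charge is unavoidable. In the setting of Corollary 3.4, an ordered model of width $d$ that predicts every coordinate to mean error $O(\sigma)$ must have

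$$
H(z)\le-\tau(G)\log(1/\sigma)+O(1).
$$
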